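# Optimal basis size in projection density estimation for McKean–Vlasov SDEs with convolution drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity analysis of iterative multilevel density estimation for McKean–Vlasov SDEs assumes that the coefficients of the density in some basis decay exponentially, so that $O(L^d)$ basis functions give accuracy $\epsilon=e^{-L}$. We determine what the best basis achieves for additive noise and convolution drift in any fixed dimension $d$. The initial densities are entire with Gaussian bounds. The kernels are entire, of at most Gaussian growth in imaginary directions, and bounded by a multiple of $\exp(-|x|^p/4)$ on $\mathbb R^d$. The least number of functions giving $L_2$ accuracy $\epsilon$ on this class has exact order $L^d\log L$ for $p=2$, $L^{(6-p)d/4}$ for $0<p<2$, and $L^{3d/2}(\log L)^{-d/2}$ for $p=0$. The lower bound holds at a single time and near every model in the class. Hence, in each orthonormal basis, exponential decay fails for a generic model. If accuracy is required on all of $[0,T]$, the order $L^d\log L$ persists when the kernel is the standard Gaussian and only the initial density varies.

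## 1 Introduction

A McKean–Vlasov SDE describes a typical particle of a large system with mean-field interaction [15]. Fix $T>0$ and a $d$-dimensional Brownian motion $W$. We study
$$dX_t=(Q*\mu_t)(X_t)\,dt+dW_t,\qquad \mu_t=\mathrm{Law}(X_t),\qquad t\in[0,T],\tag{1.1}$$
with a bounded kernel $Q:\mathbb R^d\to\mathbb R^d$. Any other positive constant noise level reduces to this one by a change of time. The equation is weakly well posed [9]. Writing $g_s$ for the centred Gaussian density with covariance $sI$, the densities solve the nonlinear Fokker–Planck equation in the form
$$\mu_t=g_t*\mu_0-\int_0^t\operatorname{div}\Big(g_{t-s}*\big((Q*\mu_s)\mu_s\big)\Big)\,ds.\tag{1.2}$$

Belomestny and Schoenmakers [2] approximate $\mu_t$ by
$$\widehat\mu^K_t=\sum_{|\mathbf k|\le K}\widehat\gamma_{\mathbf k}(t)\,\varphi_{\mathbf k}w,\qquad |\mathbf k|=\max_i k_i .\tag{1.3}$$
Here $(\varphi_{\mathbf k})_{\mathbf k\in\mathbb N_0^d}$ is an orthonormal basis of $L_2(\mathbb R^d,w)$, and $\widehat\gamma_{\mathbf k}(t)$ is a particle estimate of $\gamma_{\mathbf k}(t)=\mathbb E\varphi_{\mathbf k}(X_t)$. Belomestny, Szpruch and Tan [3] combine this with the iterative multilevel Monte Carlo (MLMC) method of [16]. Their cost bound $O(\epsilon^{-2}|\log\epsilon|^5)$ for density estimation rests on the assumption
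$$|\gamma_{\mathbf k}(t)|\le C e^{-\gamma^\circ|\mathbf k|}\quad\text{for some }C,\gamma^\circ>0.\tag{AD}$$
Under (AD), $O(|\log\epsilon|^d)$ basis functions suffice. This is a condition on the unknown solution, and the basis is left to the user. We ask whether any basis secures it for smooth data and, if none does, how many functions the best basis needs.

Put
$$D_p(L)=\begin{cases}L^{3d/2}(\log L)^{-d/2},&p=0,\\ L^{(6-p)d/4},&0<p<2,\\ L^d\log L,&p=2.\end{cases}\tag{1.4}$$
For the classes of entire data defined in Section 2, whose kernels are $O(e^{-|x|^p/4})$, the optimal number of functions has exact order $D_p(|\log\epsilon|)$ (Theorems 1 and 2). Consequently no basis with bounded weight gives (AD) throughout such a class. This includes $p=2$, where both $Q$ and $\mu_0$ have exponentially decaying Hermite coefficients. Adapting the basis to the kernel need not help: for the Gaussian kernel tested in [2, 3], with varying initial density and the error measured over $[0,T]$, the order is still $D_2$ (Theorem 3).

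With the same initial densities, $O(L^{3d/2})$ functions suffice for all bounded measurable kernels, where $L=|\log\epsilon|$. Restricting to the entire kernels with $p=0$ therefore saves at most a factor $(\log L)^{d/2}$. In these classes it is the decay of the kernel that lowers the power of $L$.

The idea is as follows. The density is negligible for $|x|\gg\sqrt L$. Near a point $x$ it extends, with a bound $e^{CL}$, to a complex ball of radius about $r(x)=\sqrt{\log L}+|x|^{p/2}$. So only frequencies up to $L/r(x)$ matter there, and $D_p(L)$ is the order of the volume of this region of phase space. The main work is to show that actual solutions span that many dimensions. The data themselves only carry frequencies up to $\sqrt L$. We reach the higher ones by letting a drift of frequency $\omega$ act $n$ times on a wave packet, with $n$ a power of $L$ up to logarithms. The resulting term is isolated by analytic continuation in the data.

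Hermite approximation of a given analytic function is studied in [8, 17]. The rate $\exp(-cN/\log N)$ with $N$ functions, which corresponds to $D_2$ in dimension one, is familiar from sinc approximation [14]. The lower bounds there concern whole balls of analytic functions and do not transfer to sets of solutions. General results on Kolmogorov widths of solution sets [4, 11] give algebraic upper bounds. We know of no earlier lower bound for (1.1) that holds for every basis.

Several of our tools are borrowed. The basis is of $hp$ type [7], and proving analyticity by imaginary translations follows [6]. Extracting Picard iterates from an analytic solution map is a device from ill-posedness theory [1], and cascades driven by complex data concentrated near one frequency appear in [12]. Bounding a width from below by an orthogonal family is standard; see [5].

## 2 Projections on an arbitrary basis

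**Notation.** Function spaces are complex, distances are taken in $L_2(\mathbb R^d)$, and $\widehat f$ is the unitary Fourier transform. Positive constants $C,c$ may change from line to line. Unless stated otherwise, they and the constants in $\lesssim$ and $\asymp$ depend only on $d,T$ and the parameters $p,\Lambda$ below. We often use the identity $|g_s(x+iy)|=e^{|y|^2/2s}g_s(x)$.

**Assumptions.** For an entire function $f$ on $\mathbb C^d$ and $p\in[0,2]$, let
$$\|f\|_{(p)}=\sup_{x,y\in\mathbb R^d}|f(x+iy)|\exp\big(|x|^p/4-|y|^2\big).$$
Fix $\Lambda>0$. We use three conditions.

- **($\mu_0$-Ent)** $\mu_0$ is a probability density with an entire extension satisfying $\|\mu_0\|_{(2)}\le1$.
- **(Ker-$p$)** $Q$ has an entire extension satisfying $\|Q\|_{(p)}\le\Lambda$.
- **(Ker-Bdd)** $Q$ is Borel measurable and $|Q|\le\Lambda$.

Let $\mathcal I$ be the set of densities satisfying ($\mu_0$-Ent). Let $\mathcal M_p$ and $\mathcal M_b$ be the sets of *models* $(Q,\mu_0)$ with $\mu_0\in\mathcal I$ and with $Q$ satisfying (Ker-$p$) and (Ker-Bdd), respectively. Then $\mathcal M_p\subset\mathcal M_b$. The set $\mathcal M_p$ is convex, bounded and complete for the norm $\|Q\|_{(p)}+\|\mu_0\|_{(2)}$.

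**Example 1.** We have $g_1\in\mathcal I$. For $\Lambda$ large enough, the Gaussian kernel $\lambda g_1e_1$ satisfies (Ker-2) and the Kuramoto kernel $\lambda\sin(x_1)e_1$ satisfies (Ker-0). Every $f$ with $\|f\|_{(2)}<\infty$ lies in the Gelfand–Shilov space $S^{1/2}_{1/2}$, so its Hermite coefficients decay exponentially [10].

For a set of models $\mathcal M$ and $J\subset[0,T]$, let $N(\epsilon;\mathcal M,J)$ be the least dimension of a subspace $V\subset L_2(\mathbb R^d)$ such that
$$\operatorname{dist}(\mu_t,V)\le\epsilon\qquad\text{for all }t\in J\text{ and all models in }\mathcal M.$$

Two standard facts will be used. First, $\int_0^\infty \tau^{-1/2}e^{-\Gamma\tau}d\tau=\sqrt{\pi/\Gamma}$. Taking $\Gamma=4\pi B^2$ gives, for bounded $F\ge0$,
$$F(t)\le F_0+B\int_0^t\frac{F(s)}{\sqrt{t-s}}\,ds\ \text{ for all }t\quad\Longrightarrow\quad F(t)\le2F_0e^{4\pi B^2t}.\tag{2.1}$$
Second, let $\Omega\subset\mathbb C$ be a bounded convex domain containing a nondegenerate closed segment $I$ and a compact set $Z$. By the two-constants theorem [13], there is $\theta\in(0,1]$ such that every holomorphic $F:\Omega\to L_2$ satisfies
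$$\sup_Z\|F\|_2\le\big(\sup_I\|F\|_2\big)^\theta\big(\sup_\Omega\|F\|_2\big)^{1-\theta}.\tag{2.2}$$

### 2.1 Truncation error analysis

Let $Y=L_1\cap C_0(\mathbb R^d)$, with norm $\|\cdot\|_1+\|\cdot\|_\infty$. It embeds continuously in $L_2$.

**Lemma 1.** *There is $\delta_0>0$ with the following property. Let $(Q,\mu_0)\in\mathcal M_b$, and let $(Q',\mu_0')$ be complex data with $\|Q'-Q\|_\infty+\|\mu_0'-\mu_0\|_Y<\delta_0$. Then (1.2) with these data has a unique solution in $C([0,T];Y)$. It has norm at most $C$ and depends holomorphically on $(Q',\mu_0')$.*

*Proof.* We have $\|\nabla g_\tau\|_1\le C\tau^{-1/2}$ and $\|(Q*u)v\|_Y\le\|Q\|_\infty\|u\|_1\|v\|_Y$. For the real data, (1.2) is a linear equation with a drift bounded by $\Lambda$. Its solution $\mu$ lies in $C([0,T];Y)$, and $\|\mu_t\|_Y\le C$ by (2.1).

Use the norm $\sup_te^{-\Gamma t}\|u_t\|_Y$ and consider the closed ball of radius $e^{-\Gamma T}$ around $\mu$. For $\delta_0\le1$, the right-hand side of (1.2) with the complex data is Lipschitz on this ball with constant $C\Gamma^{-1/2}$. It moves the centre by at most $C\delta_0$. Taking $\Gamma$ large and then $\delta_0$ small makes it a contraction of the ball. The iterates starting at $\mu$ are polynomials in the data and converge uniformly, so the limit is holomorphic. Uniqueness follows from (2.1). ∎

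Since the drift is bounded and $\|\mu_t\|_\infty\le C$, all models in $\mathcal M_b$ satisfy
$$\mathbb P(|X_t|>R)+\|\mu_t\mathbf 1_{|x|>R}\|_2\le Ce^{-cR^2}.\tag{2.3}$$

**Lemma 2.** *Let $L\ge3$. Put $r(x)=\sqrt{\log L}+(1+|x|)^{p/2}$ for the class $\mathcal M_p$, and $r(x)=1$ for $\mathcal M_b$. There is $c_0>0$ such that, for every model in the class, every $t\le T$ and every $x_0\in\mathbb R^d$, the density $\mu_t$ extends holomorphically to the complex ball $|z-x_0|<c_0r(x_0)$, with $|\mu_t|\le e^{CL}$ there.*

*Proof.* **Bounded kernels.** The map $\zeta\mapsto\mu_0(\cdot+\zeta)\in Y$ is holomorphic and bounded on the unit ball of $\mathbb C^d$, uniformly over $\mathcal I$. For $|\zeta|<c_0$, Lemma 1 therefore gives a solution with this initial value, holomorphic in $\zeta$. For real $\zeta$ it equals $\mu_t(\cdot+\zeta)$, by translation invariance. This is the required extension, and
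$$\|\mu_t(\cdot+\zeta)\|_Y\le C\qquad(|\zeta|<c_0).\tag{2.4}$$

**Entire kernels.** The drift $b_t=Q*\mu_t$ is entire. Splitting on the event $|X_t|\le|x|/2$ and using (2.3), we get
$$|b_t(x+iy)|\le\Lambda e^{|y|^2}\,\mathbb Ee^{-|x-X_t|^p/4}\le Ce^{|y|^2-c|x|^p}.$$
Regard (1.2) as a linear equation with drift $b$. Its Picard iterates are entire and converge uniformly on each tube $|y|\le R$. So $\mu_t$ is entire and bounded on tubes, uniformly in $t$, and (1.2) holds at complex points.

Fix a unit vector $e$ and numbers $h_0\ge0$ and $\kappa\in(0,1/2]$. Set
$$h(x)=\min\{h_0,\kappa r(x)\},\qquad z(x)=x+ih(x)e.$$
The function $h$ is bounded and $\frac12$-Lipschitz. If $G$ is entire and bounded on tubes, Cauchy's theorem on the lines parallel to $e$ gives
$$(g_\tau*G)(z(x))=\int g_\tau\big(z(x)-z(x')\big)\,G(z(x'))\,\big(1+i\partial_eh(x')\big)\,dx'.$$
The same holds with $\nabla g_\tau$. Moreover,
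$$|g_\tau(z(x)-z(x'))|\le(2\pi\tau)^{-d/2}e^{-3|x-x'|^2/8\tau},$$
and the gradient obeys this bound with the extra factor $2|x-x'|/\tau$.

Thus $F(t)=\sup_x|\mu_t(z(x))|$ satisfies the hypothesis of (2.1) with $F_0=C\sup_x|\mu_0(z(x))|$ and $B=C\sup_{t,x}|b_t(z(x))|$. Now $h(x)^2\le2\kappa^2(\log L+(1+|x|)^p)$. For a small fixed $\kappa$ this gives $F_0,B\le C\sqrt L$, and so $F\le e^{CL}$.

As $e$ and $h_0$ are arbitrary, $|\mu_t(x+iy)|\le e^{CL}$ whenever $|y|\le\kappa r(x)$. Since $r$ is 1-Lipschitz, we may take $c_0=\kappa/2$. ∎

**Theorem 1.** *Let $p\in[0,2]$ and $\epsilon\le e^{-3}$. Then*
$$N(\epsilon;\mathcal M_p,[0,T])\lesssim D_p(|\log\epsilon|),\qquad N(\epsilon;\mathcal M_b,[0,T])\lesssim|\log\epsilon|^{3d/2}.$$
*For each class, the bound is attained for all $\epsilon$ by initial segments of one orthonormal basis of real $C_c^\infty$ functions.*

*Proof.* Let $L\ge3$. Cover $\{|x|\le C_1\sqrt L\}$ by balls with centres $x_j$ in this set and radii $c_0r(x_j)/4$. On each shell $2^k\le1+|x|<2^{k+1}$, the function $r$ varies by at most a factor 2. For $\mathcal M_p$, the number of balls needed is therefore at most
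$$C\sum_{1\le 2^k\le1+C_1\sqrt L}\Big(1+\frac{2^k}{\sqrt{\log L}+2^{kp/2}}\Big)^d\lesssim\frac{D_p(L)}{L^d}.$$
For $\mathcal M_b$ it is $O(L^{d/2})$.

Choose smooth $\vartheta_j\ge0$ supported in the doubled balls, with $\sum\vartheta_j\le1$ everywhere and $\sum\vartheta_j=1$ for $|x|\le C_1\sqrt L$. Let $V_L$ be spanned by the products of the $\vartheta_j$ with the monomials of degree at most $m=\lceil C_2L\rceil$. Its dimension is $O(L^d)$ times the number of balls.

Let $P_j$ be the Taylor polynomial of $\mu_t$ at $x_j$ of degree $m$. By Lemma 2 and Cauchy's estimate, $|\mu_t-P_j|\le2^{-m}e^{CL}$ on the support of $\vartheta_j$. With (2.3), this gives
$$\Big\|\mu_t-\sum_j\vartheta_jP_j\Big\|_2\le C(C_1^2L)^{d/4}\,2^{-m}e^{CL}+Ce^{-cC_1^2L}\le e^{-L},$$
once $C_1$ and then $C_2$ are large.

Finally, orthonormalise the generators of $V_4,V_8,V_{16},\dots$ in this order. After each group, insert one member of a sequence of real $C_c^\infty$ functions that is total in $L_2$. The result is a basis. Summing the dimension bounds over dyadic $L$ changes only the constant. ∎

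## 3 Main result: a lower bound for every basis

**Theorem 2.** *Let $p\in[0,2]$, and let $\mathcal U$ be a nonempty relatively open subset of $\mathcal M_p$. There is $c_{\mathcal U}>0$ such that, for all sufficiently small $\epsilon$,*
$$N(\epsilon;\mathcal U,\{T\})\ge c_{\mathcal U}\,D_p(|\log\epsilon|).$$

### 3.1 Test functions

**Wave packets.** For $\rho\ge3$, let $\mathcal H_\rho$ be the span of the Hermite functions $h_{\mathbf k}$ with $|\mathbf k|\le\rho^2$ and $k_1$ odd. Then $\dim\mathcal H_\rho\asymp\rho^{2d}$. In one dimension, Mehler's formula with parameter $1/9$ reads
$$\sum_k9^{-k}|h_k(x+iy)|^2=Ce^{-4x^2/5+5y^2/4}.$$
The Fourier transform preserves $\mathcal H_\rho$. By the Cauchy–Schwarz inequality, every $f\in\mathcal H_\rho$ with $\|f\|_2=1$ thus satisfies
$$|f(x+iy)|\le e^{C\rho^2-\frac25|x|^2+\frac58|y|^2},\qquad|\widehat f(\xi)|\le e^{C\rho^2-\frac25|\xi|^2}.\tag{3.1}$$
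Since $|\widehat f|$ is even in $\xi_1$, there is also a constant $C_0$ with
$$\int_{|\xi|\le C_0\rho,\ \xi_1\ge0}|\widehat f|^2\,d\xi\ge\tfrac14.\tag{3.2}$$

**Localised plane waves.** Given $\omega\in\mathbb R^d$ and a Borel set $B\subset\{|x|\le R\}$, put $\chi_s=g_s*\mathbf 1_B$ and
$$\Psi_{s,\tau}(x)=e^{\tau|\omega|^2/2+i\omega\cdot x}\,\chi_{s-\tau}(x-i\tau\omega),\qquad0\le\tau<s.$$
A direct computation gives $\widehat\Psi_{s,\tau}(\xi)=e^{\tau|\xi|^2/2}\,\widehat\Psi_{s,0}(\xi)$. Hence, for $0<\tau'\le\tau$,
$$g_{\tau'}*\Psi_{s,\tau}=\Psi_{s,\tau-\tau'},\qquad\Psi_{s,\tau}(x+i\tau\omega)=e^{-\tau|\omega|^2/2+i\omega\cdot x}\chi_{s-\tau}(x).\tag{3.3}$$
For $\tau\le T+2$ we also have
$$|\Psi_{\tau+1,\tau}(x+iy)|\le e^{C|\omega|^2+|y|^2}\chi_1(x),\qquad\chi_1(x)\le e^{-(|x|-R)_+^2/2}.\tag{3.4}$$

**Admissible perturbations.** If $F$ is entire, real on $\mathbb R^d$ and has integral zero, then
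$$|F(x+iy)|\le(3\pi)^{-d/2}e^{-|x|^2/3+|y|^2}\ \text{ for all }x,y\quad\Longrightarrow\quad g_{3/2}+F\in\mathcal I.\tag{3.5}$$
For a complex-valued entire $F$, we write $\operatorname{Re}F$ and $\operatorname{Im}F$ for the entire extensions of its real and imaginary parts on $\mathbb R^d$. They inherit any bound on $|F|$ that is even in $y$.

### 3.2 Generating high frequencies

Say that a subspace $V$ *resolves a ball at level $\rho$* if there is a subspace $E\subset L_2$, of dimension at least $\dim\mathcal H_\rho-1$, such that every $v\in E$ has Fourier transform supported in the ball and satisfies $\operatorname{dist}(v,V)\le\frac12\|v\|_2$.

**Proposition 1.** *There are $A\ge3$ and $c_1>0$ with the following property. Suppose that $\operatorname{dist}(\mu_T,V)\le\epsilon<1$ for all models in $\mathcal M_p$. Let $\rho\ge A$, an integer $n\ge1$ and $\omega\in\mathbb R^d$ satisfy*
$$n\log\rho\le\rho^2,\qquad1\le\omega_1\le|\omega|\le2\sqrt d\,\rho,\qquad n(|\omega|^2+\rho^p)+\rho^2\le c_1|\log\epsilon|.\tag{3.6}$$
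*Then $V$ resolves the ball with centre $n\omega$ and radius $A\rho$ at level $\rho$.*

*Proof.* The constant $A$ will be taken large. Constants $C$ do not depend on it, while constants $C_A$ may.

Put $a=A\rho\le\rho^2$ and $\mathbf a=ae_1$. Let $B$ be the ball with centre $\mathbf a$ and radius $a/2$. Take $f\in\mathcal H_\rho$ with $\|f\|_2=1$, and set
$$q=\Psi_{T+5/2,\,T+3/2},\qquad f^{\mathbf a}=f(\cdot-\mathbf a).$$
With the kernel $qe_1$, mass near the origin produces a drift near $\mathbf a$, where the packet $f^{\mathbf a}$ sits. The packet produces a drift near $2\mathbf a$, where there is almost no mass. This will make the nonlinear feedback negligible.

**Step 1: isolating one term.** Consider (1.2) with kernel $\zeta qe_1$ and initial value $g_{3/2}+\zeta'f^{\mathbf a}$, for small complex $\zeta,\zeta'$. By Lemma 1 the solution has an expansion
$$\sum_{j\ge0}\zeta^j(u_j+\zeta'v_j)+O(\zeta'^2).$$
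Here $u_0(t)=g_{t+3/2}$ and $v_0(t)=g_t*f^{\mathbf a}$. With $(\mathcal DF)(t)=-\int_0^t\partial_1g_{t-s}*F(s)\,ds$, the other coefficients are
$$u_j=\mathcal D\sum_{k+l=j-1}(q*u_k)u_l,\qquad v_j=\mathcal D\sum_{k+l=j-1}\big((q*u_k)v_l+(q*v_k)u_l\big).\tag{3.7}$$

By (3.4), $\chi_1(x)\le e^{-|x|^2/4}$ for $|x|\ge6a$. Hence $\|q\|_{(p)}\le e^{C|\omega|^2+(6a)^p}$. The function $f^{\mathbf a}$ has integral zero, and (3.1) gives $|f^{\mathbf a}(x+iy)|\le e^{C_A\rho^2-|x|^2/3+|y|^2}$. Put
$$\delta=e^{-C_A(|\omega|^2+\rho^p)},\qquad\delta'=e^{-C_A\rho^2},$$
with $C_A$ large, and consider the data
$$Q=\delta(s_1\operatorname{Re}q+s_2\operatorname{Im}q)e_1,\qquad\mu_0=g_{3/2}+\delta'(s_3\operatorname{Re}f^{\mathbf a}+s_4\operatorname{Im}f^{\mathbf a}).$$
For $s\in[-1,1]^4$ they belong to $\mathcal M_p$, by (3.5). For complex $s$ with all $|s_i|<2$, they are within $\delta_0$ of $(0,g_{3/2})$ in the sense of Lemma 1.

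Let $\Pi^\perp$ be the orthogonal projection onto $V^\perp$. The holomorphic function $s\mapsto\Pi^\perp\mu_T$ has norm at most $C$ on this polydisc and at most $\epsilon$ on the real cube. Applying (2.2) in each variable in turn bounds it by $C\epsilon^\theta$ on the closed unit polydisc, with an absolute $\theta>0$. Substitute $s=(\zeta,i\zeta,\zeta',i\zeta')$ and take the coefficient of $\zeta^n\zeta'$. Cauchy's estimate gives
$$\operatorname{dist}(v_n(T),V)\le C\epsilon^\theta/(\delta^n\delta').\tag{3.8}$$

**Step 2: a moving complex frame.** The drift $q*u_0$ can be as large as $e^{C\rho^2}$, and we cannot afford this factor $n$ times. We remove it by setting
$$\widetilde F(t,x)=F\big(t,x+i(T-t)\omega\big).$$
All the $u_j,v_j$ are entire, with imaginary translates bounded in $Y$ locally uniformly. Such a translation can therefore be placed on either factor of a convolution. So $\widetilde u_j,\widetilde v_j$ satisfy (3.7) with $\mathcal D$ replaced by
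$$(\widetilde{\mathcal D}F)(t)=-\int_0^tk_{t-s}*F(s)\,ds,\qquad k_\tau(x)=\partial_1g_\tau(x-i\tau\omega).$$
By (3.3), the drift becomes
$$b:=q*\widetilde u_0=\beta\,\chi_{t+5/2},\qquad\beta(t,x)=e^{-(T-t)|\omega|^2/2+i\omega\cdot x},\qquad|b|\le|\beta|\le1.$$

From $|k_\tau(x)|\le(|x|/\tau+|\omega|)e^{\tau|\omega|^2/2}g_\tau(x)$ we obtain
$$\int e^{2\rho|x|}|k_\tau(x)|\,dx\le C\tau^{-1/2}e^{C'\rho^2\tau}.$$
Put $\Gamma=(C'+1)\rho^2$ and define
$$[F]=\sup_{t\le T}e^{-\Gamma t}\big\|\max(1,e^{-\rho x_1})F(t)\big\|_2,\qquad[F]_*=\sup_{t\le T}e^{-\Gamma t}\big\|e^{2\rho|x-\mathbf a|}F(t)\big\|_2.$$
Under a translation by $x'$, both weights change by at most a factor $e^{2\rho|x'|}$. By Young's inequality, $\widetilde{\mathcal D}$ has operator norm at most $C/\rho\le1/4$ for both norms.

Let $\eta=e^{-\rho a/2}=e^{-A\rho^2/2}$. For $H=e^{C\rho^2}$ with a suitable $C$, the following four estimates hold.

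(a) $[\widetilde u_0]\le H$ and $[\widetilde v_0]\le[\widetilde v_0]_*\le H$. This follows from the Gaussian form of $u_0$ and from (3.1).

(b) $[(q*F)G]\le H[F][G]$. Indeed, $\|q\|_2\le e^{C\rho^2}|B|^{1/2}$ by (3.4), and $|B|\le C\rho^{2d}$.

(c) $[(q*F)\widetilde u_0]\le H\eta[F]$. Since $x_1\ge a/2$ on $B$, we have $\|e^{-\rho x_1}q\|_2\le e^{C\rho^2}\eta$. Hence $|q*F|\le e^{C\rho^2}\eta\,e^{\rho x_1}[F]$. The Gaussian $\widetilde u_0$ absorbs $e^{\rho x_1}$ at a cost $e^{C\rho^2}$.

(d) $[(b-\beta)F]\le H\eta[F]_*$. Convolving $\mathbf 1_{B^c}\le\eta e^{\rho|x-\mathbf a|}$ with $g_{t+5/2}$ gives $1-\chi_{t+5/2}\le e^{C\rho^2}\eta e^{\rho|x-\mathbf a|}$. Also $\max(1,e^{-\rho x_1})\le e^{\rho|x-\mathbf a|}$.

**Step 3: the feedback is negligible.** Since $n\le\rho^2$, we have $4nH^3\eta\le1$ for large $A$. We claim that
$$[\widetilde u_j]\le H^2\eta\qquad(1\le j\le n).$$
For $j=1$, use (a) and (c). For $j\ge2$, bound the term $k=0$ of (3.7) using $|b|\le1$, the term $l=0$ by (c), and the others by (b). By induction this gives $[\widetilde u_j]\le\frac14H^2\eta(1+nH^3\eta)\le H^2\eta$.

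Next, write $\widetilde v_j=\widetilde{\mathcal D}(b\,\widetilde v_{j-1}+R_j)$, where
$$R_j=(q*\widetilde v_{j-1})\widetilde u_0+\sum_{k=1}^{j-1}\big((q*\widetilde u_k)\widetilde v_{j-1-k}+(q*\widetilde v_{j-1-k})\widetilde u_k\big).$$
If $[\widetilde v_i]\le H$ for $i<j$, then (b) and (c) give $[R_j]\le2nH^4\eta\le H$, and so $[\widetilde v_j]\le H$. These bounds therefore hold for all $j\le n$.

Define $v_0^\circ=\widetilde v_0$ and $v_j^\circ=\widetilde{\mathcal D}(\beta v_{j-1}^\circ)$. Then $[v_j^\circ]_*\le H$, and
$$\widetilde v_j-v_j^\circ=\widetilde{\mathcal D}\big(b(\widetilde v_{j-1}-v_{j-1}^\circ)+(b-\beta)v_{j-1}^\circ+R_j\big).$$
By (d), $[\widetilde v_j-v_j^\circ]\le\frac14\big([\widetilde v_{j-1}-v_{j-1}^\circ]+3nH^4\eta\big)$. Thus $[\widetilde v_n-v_n^\circ]\le nH^4\eta$. The translation vanishes at $t=T$, so
$$\|v_n(T)-v_n^\circ(T)\|_2\le e^{(C-A/2)\rho^2}.\tag{3.9}$$

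**Step 4: the main term.** In the original frame, $\beta$ is the plane wave $e^{(T-t)|\omega|^2/2+i\omega\cdot x}$. Each multiplication by it shifts the frequency by $\omega$. Hence
$$\widehat{v_n^\circ(T)}(\xi+n\omega)=M(\xi)\widehat{f^{\mathbf a}}(\xi),$$
where, with $t_0=0$ and $t_{n+1}=T$,
$$M(\xi)=(-i)^n\prod_{j=1}^n(\xi_1+j\omega_1)\int_{0<t_1<\dots<t_n<T}\exp\Big(\frac12\sum_{j=0}^n(t_{j+1}-t_j)\big(j|\omega|^2-|\xi+j\omega|^2\big)\Big)dt_1\cdots dt_n.$$
The integrand is positive, so there is no cancellation.

Suppose $\xi_1\ge0$ and $|\xi|\le C_0\rho$. The product is then at least $n!$. The part of the simplex where $t_1>T-T/n^2$ has volume $(T/n^2)^n/n!$, and the integrand there is at least $e^{-C\rho^2}$. By (3.6), $n\log n\le2\rho^2$. Therefore
$$|M(\xi)|\ge e^{-C\rho^2}\qquad(\xi_1\ge0,\ |\xi|\le C_0\rho).\tag{3.10}$$

For arbitrary $\xi$ and $j\ge1$,
$$j|\omega|^2-|\xi+j\omega|^2=-(j-1)|\omega|^2-2\omega\cdot\xi-|\xi+(j-1)\omega|^2\le2|\omega||\xi|,$$
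and the final bound also holds for $j=0$. Since $|\omega|\ge1$, the product has modulus at most $(n|\omega|)^ne^{|\xi|}$. Thus
$$|M(\xi)|\le(eT|\omega|)^ne^{(1+T|\omega|)|\xi|}\le e^{C\rho^2+C\rho|\xi|}.\tag{3.11}$$

Let $Sf$ be obtained from $v_n^\circ(T)$ by restricting its Fourier transform to the ball with centre $n\omega$ and radius $A\rho$. The formula for $Sf$ is linear in $f$. For $A\ge C_0$, estimates (3.1), (3.2), (3.10) and (3.11) give
$$\|Sf\|_2\ge e^{-C\rho^2},\qquad\|Sf-v_n^\circ(T)\|_2\le e^{(C-A^2/4)\rho^2}.$$
Together with (3.6), (3.8) and (3.9), this yields
$$\frac{\operatorname{dist}(Sf,V)}{\|Sf\|_2}\le e^{(C-A^2/4)\rho^2}+e^{(C-A/2)\rho^2}+\epsilon^{\,\theta-c_1C_A}.$$
Note that $|\log\epsilon|\ge1/c_1$. Fixing $A$ large and then $c_1$ small makes the right-hand side at most $1/2$. The map $S$ is injective, so $E=S\mathcal H_\rho$ is the required subspace. ∎

### 3.3 Proof of Theorem 2

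**Reduction to the whole class.** Suppose that $\operatorname{dist}(\mu_T,V)\le\epsilon$ on $\mathcal U$, and fix $m_0\in\mathcal U$. Since $\mathcal M_p$ is convex and bounded, there is $s_0\in(0,1]$ with $m_0+s(m-m_0)\in\mathcal U$ for all $m\in\mathcal M_p$ and $s\in[0,s_0]$. By Lemma 1, the corresponding $\Pi^\perp\mu_T$ is holomorphic in $s$ and bounded by $C$ on a fixed convex complex neighbourhood of $[0,1]$. By (2.2), its norm at $s=1$ is at most $C\epsilon^\theta$, where $\theta$ does not depend on $m$ or $V$. This changes $|\log\epsilon|$ only by a constant factor. We may thus assume $\mathcal U=\mathcal M_p$.

**Counting.** Suppose that $V$ resolves several disjoint balls. The associated spaces $E$ are mutually orthogonal. Let $(v_i)$ be the union of orthonormal bases of these spaces, and let $\Pi$ be the orthogonal projection onto $V$. Then
$$\dim V=\operatorname{tr}\Pi\ge\sum_i\|\Pi v_i\|_2^2\ge\frac34\sum_E\dim E.\tag{3.12}$$
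Given $\rho$, $n$ and $\nu\in[1,\rho]$, let $\omega$ run through a grid of mesh $3A\rho/n$ in $[\nu,2\nu]^d$. The balls of Proposition 1 are then disjoint, and there are at least $(n\nu/(3A\rho))^d$ of them. If (3.6) holds, their total contribution to (3.12) is at least $c(n\nu\rho)^d$.

Put $\ell=c_1|\log\epsilon|/(4d+2)$, with $\epsilon$ small.

**The case $p<2$.** Take
$$\rho=\sqrt\ell,\qquad\nu^2=\max(\log\ell,\rho^p),\qquad n=\lfloor\ell/\nu^2\rfloor.$$
Then (3.6) holds, and $\dim V\gtrsim(\ell^{3/2}/\nu)^d\asymp D_p(\ell)$.

**The case $p=2$.** For every $\rho\in[\ell^{1/3},\ell^{2/5}]$ that is a power of 8, take $\nu=\rho$ and $n=\lfloor\ell/\rho^2\rfloor$. Then $\ell^{1/5}/2\le n\le\rho$, and (3.6) holds. For large $\ell$, the balls belonging to $\rho$ lie in the slab
$$\ell/(2\rho)<\xi_1<3\ell/\rho.$$
These slabs are disjoint. Each contributes at least $c\ell^d$ to (3.12), and there are at least $c\log\ell$ of them. Hence $\dim V\gtrsim\ell^d\log\ell$. ∎

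## 4 Complexity

**Density estimation.** Let the weight $w$ be bounded, and put $V_K=\operatorname{span}\{\varphi_{\mathbf k}w:|\mathbf k|\le K\}$. However the coefficients in (1.3) are computed,
$$\int|\widehat\mu_T^K-\mu_T|^2\,w^{-1}dx\ \ge\ \operatorname{dist}(\mu_T,V_K)^2/\|w\|_\infty.$$
By Theorem 2, mean-square error $\epsilon^2$ on $\mathcal M_p$ requires $(K+1)^d\gtrsim D_p(|\log\epsilon|)$ for small $\epsilon$. The choice $K\asymp|\log\epsilon|$, on which the cost analysis of [3] is based, is therefore unavailable on these classes, even for $d=1$. Letting the constants in (AD) depend on the model does not help.

**Corollary 1.** *Fix $p\in[0,2]$, a bounded weight $w>0$ and an orthonormal basis $(\varphi_{\mathbf k})$ of $L_2(\mathbb R^d,w)$. The models for which $\mu_T=\sum\gamma_{\mathbf k}(T)\varphi_{\mathbf k}w$ with exponentially decaying coefficients form a meagre subset of the complete metric space $\mathcal M_p$.*

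*Proof.* Each such model belongs, for some $j\in\mathbb N$, to the set
$$F_j=\{\operatorname{dist}(\mu_T,V_K)\le je^{-K/j}\text{ for all }K\}.$$
This set is closed by Lemma 1. If it contained a nonempty open set $\mathcal U$, then $N(\epsilon;\mathcal U,\{T\})=O(|\log\epsilon|^d)$. This contradicts Theorem 2, because $D_p(L)/L^d\to\infty$. ∎

**The projected equation.** The algorithms of [2, 3] simulate an equation whose drift is also projected. For decaying kernels, this equation attains the optimal order. Let $(\varphi_k)_{k\ge1}$ be the basis of Theorem 1, and let $\mu_t^N$ be the density of the solution of
$$dX_t^N=\sum_{k=1}^N(Q*\varphi_k)(X_t^N)\,\mathbb E\varphi_k(X_t^N)\,dt+dW_t,\qquad X_0^N\sim\mu_0.$$
The functions $\varphi_k$ and $Q*\varphi_k$ are bounded and Lipschitz, so this equation is well posed [15].

**Corollary 2.** *Let $0<p\le2$. For all small $\epsilon$ there is $N\lesssim D_p(|\log\epsilon|)$ such that $\sup_{t\le T}\|\mu_t^N-\mu_t\|_2\le\epsilon$ for every model in $\mathcal M_p$.*

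*Proof.* Let $\Pi$ project onto the span of the first $N$ basis functions, and put $\Delta_t=\mu_t^N-\mu_t$. By Theorem 1, we can choose $N\lesssim D_p(|\log\epsilon|)$ with $\|\mu_t-\Pi\mu_t\|_2\le\epsilon^2$. We have
$$(Q*\Pi\mu_t^N)\mu_t^N-(Q*\mu_t)\mu_t=(Q*\Pi\mu_t^N)\Delta_t+\big(Q*(\Pi\Delta_t+\Pi\mu_t-\mu_t)\big)\mu_t.$$
Since $p>0$, $\|Q\|_2\le C$. As long as $\|\Delta_t\|_2\le1$, the right-hand side therefore has $L_2$ norm at most $C(\|\Delta_t\|_2+\epsilon^2)$. Subtracting the two integral equations and applying (2.1) gives $\|\Delta_t\|_2\le C\epsilon^2$ up to the first time at which $\|\Delta_t\|_2=1$. For small $\epsilon$, continuity shows that this time is not reached. ∎

## 5 The Gaussian test equation

Theorem 2 varies the kernel, so it leaves open whether a basis designed for one kernel could do better. We settle this for $Q=\lambda g_1e_1$. For $d=1$, this is the kernel of the numerical experiments in [3], after a change of time. In this section, constants may depend on $\lambda$.

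**Theorem 3.** *Let $Q=\lambda g_1e_1$ with real $\lambda\ne0$. As $\epsilon\to0$,*
$$N(\epsilon;\{Q\}\times\mathcal I,[0,T])\asymp|\log\epsilon|^d\log|\log\epsilon|.$$

*Proof.* The upper bound is contained in Theorem 1. For the lower bound, suppose that $\operatorname{dist}(\mu_t,V)\le\epsilon<1$ for all $t\le T$ and $\mu_0\in\mathcal I$. Let
$$\rho\ge A,\qquad1\le n\le\rho,\qquad\omega\in[\rho,2\rho]^d,\qquad n\rho^2\le c_1|\log\epsilon|.$$
We show that, for $A$ large and $c_1$ small, $V$ resolves the ball with centre $(n+A)\omega$ and radius $A\rho$ at level $\rho$. This ball lies in the ball with centre $n\omega$ and radius $(1+2\sqrt d)A\rho$. The count for $p=2$ in Section 3.3 then applies with this larger constant and finishes the proof. As before, constants $C$ do not depend on $A$.

**Step 1: time derivatives.** Define a *tree* recursively as an expression
$$\mathcal T=\partial^\alpha F\cdot\prod_i(g_1*\mathcal T_i),$$
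where the $\mathcal T_i$ are trees and the product may be empty. We call $\partial^\alpha F$ the *root* and the factors $g_1*\mathcal T_i$ the *branches*. The *nodes* are the root together with the nodes of the $\mathcal T_i$. A spatial derivative of a tree is a sum of trees, one for each node.

By (2.4), $\|\partial^\alpha\mu_t\|_Y\le C^{j+1}j!$ for derivatives of order $j$. Hence
$$\partial_t\mu=\tfrac12\Delta\mu-\lambda\partial_1\big((g_1*\mu)\mu\big)$$
holds classically, and $\mu\in C^\infty([0,T];Y)$. By induction, $\partial_t^k\mu$ is a linear combination of trees whose nodes are derivatives of $\mu$. Each has at most $k+1$ nodes and at most $2k$ spatial derivatives in total. Passing from $k$ to $k+1$ multiplies the sum of the absolute coefficients by at most $C^{k+1}$. It follows that $\|\partial_t^k\mu_t\|_Y\le e^{Ck^2}$ for $k\ge1$.

Let $P$ be the Taylor polynomial of $t\mapsto\Pi^\perp\mu_t$ at 0 of degree $2n-1$, and put $\tau=T\epsilon^{1/(2n)}$. Then $\|P(t)\|_2\le e^{Cn^2}\epsilon$ on $[0,\tau]$. Applying Markov's inequality for polynomials $n$ times gives
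$$\big\|\Pi^\perp\partial_t^n\mu|_{t=0}\big\|_2\le(8n^2/\tau)^ne^{Cn^2}\epsilon\le e^{Cn^2}\sqrt\epsilon.\tag{5.1}$$

The derivative $\partial_t^n\mu|_{t=0}$ is a polynomial of degree at most $n+1$ in $\mu_0$. Its part of degree $n+1$ does not involve the Laplacian. That part equals $(-\lambda)^nn!\,m_n(\mu_0)$, where
$$m_0(F)=F,\qquad m_j=\frac1j\,\partial_1\sum_{k+l=j-1}(g_1*m_k)\,m_l.\tag{5.2}$$

**Step 2: choice of data.** Choose $a\in[A\rho,2A\rho]$ with $a\omega_1\in\pi\mathbb Z$. Put $B=[-a,a]^d$ and $\psi=\Psi_{2,1}$. By (3.3), $g_1*\psi=e^{i\omega\cdot x}\chi_2$. The choice of $a$ then gives $\int\psi=0$.

Let $f^\omega=e^{iA\omega\cdot x}f$, where $f\in\mathcal H_\rho$, $\|f\|_2=1$ and $\int f^\omega=0$. The last condition removes at most one dimension.

By (3.1) and (3.4), both $\psi$ and $f^\omega$ are bounded by $e^{C_A\rho^2-|x|^2/3+|y|^2}$. So, by (3.5), for $\delta'=e^{-C_A\rho^2}$ with $C_A$ large and $s\in[-1,1]^4$,
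$$g_{3/2}+\delta'(s_1\operatorname{Re}\psi+s_2\operatorname{Im}\psi+s_3\operatorname{Re}f^\omega+s_4\operatorname{Im}f^\omega)\in\mathcal I.$$
For these initial values, (5.1) bounds a polynomial in $s$ of degree at most $n+1$ on the real cube. By Bernstein's inequality for the growth of polynomials off an interval, the bound extends to the unit polydisc at a cost $C^{n+1}$.

Let $v$ be the coefficient of $\zeta^n\zeta'$ in $m_n(\zeta\psi+\zeta'f^\omega)$. Substituting $s=(\zeta,i\zeta,\zeta',i\zeta')$ and using Cauchy's estimate, we obtain
$$\operatorname{dist}(v,V)\le e^{C_An\rho^2}\sqrt\epsilon.\tag{5.3}$$

**Step 3: the dominant trees.** By (5.2), $v$ is a linear combination of trees with $n+1$ nodes and $n$ derivatives $\partial_1$ in total. Exactly one node is a derivative of $f^\omega$, and the rest are derivatives of $\psi$. If $\sigma_j$ is the sum of the absolute coefficients in $m_j$, then $\sigma_j\le2\sum_{k+l=j-1}\sigma_k\sigma_l$, so $\sigma_n\le8^n$. The sum for $v$ is thus at most $(n+1)8^n$.

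For $j\le n$, we use (3.1), (3.3), (3.4) and Cauchy's formula on circles of radius $\rho^{-2}$ to get
$$\|\partial_1^j\psi(\cdot+i\omega)\|_\infty\le C\rho^{3j}e^{-|\omega|^2/2},\qquad\|\partial_1^jf^\omega(\cdot+i\omega)\|_\infty\le\rho^{3j}e^{(C-A)\rho^2},$$
$$\|\partial_1^j\psi\|_2+\|e^{\rho|x|}\partial_1^jf^\omega\|_2\le\rho^{3j}e^{C\rho^2}.$$
The recurrence $h_k'=\sqrt{k/2}\,h_{k-1}-\sqrt{(k+1)/2}\,h_{k+1}$ gives $\|\partial_1^jf\|_2\le(C\rho)^j$. Hence also $\|\partial_1^jf^\omega\|_2\le\rho^{3j}$.

For any tree, shifting the contour gives
$$\|g_1*\mathcal T\|_\infty\le e^{|\omega|^2/2}\|\mathcal T(\cdot+i\omega)\|_\infty.$$
Since $\|g_1\|_1=1$, the last norm is at most the product of the corresponding norms of the nodes. Now set aside the factors $C\rho^{3j}$, whose product over a whole tree is at most $\rho^{Cn}$. A branch with a single $\psi$-node is then bounded by 1. A branch with two or more nodes, all of them $\psi$-nodes, is bounded by $e^{-\rho^2/2}$. A branch containing $f^\omega$ is bounded by $e^{(C-A)\rho^2}$.

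The trees in $v$ therefore fall into three groups.

1. Trees whose root is a $\psi$-node have $L_2$ norm at most $\rho^{Cn}e^{(C-A)\rho^2}$.
2. Trees whose root is the $f^\omega$-node and which have a branch with several nodes have $L_2$ norm at most $\rho^{Cn}e^{-\rho^2/2}$.
3. The remaining trees sum to $\frac1{n!}\mathcal L^nf^\omega$, where $\mathcal LF=\partial_1(e^{i\omega\cdot x}\chi_2F)$.

In the third group, replace $\chi_2$ by 1, one factor at a time, and call the result $v^\circ$. From $\mathbf 1_{B^c}\le e^{\rho(|x|-a)}$ we get
$$\big|\partial_1^j\big(e^{i\omega\cdot x}(1-\chi_2)\big)\big|\le\rho^{3j}e^{(C-A)\rho^2+\rho|x|}.$$
By the weighted bound on $f^\omega$, the replacement changes the sum by at most $\rho^{Cn}e^{(C-A)\rho^2}$ in $L_2$. Since $n\le\rho$ and $\rho\ge A$, for large $A$ we conclude that
$$\|v-v^\circ\|_2\le\rho^{Cn}e^{-\rho^2/2}\le\tfrac1{12}.$$

**Step 4: conclusion.** We have
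$$\widehat{v^\circ}\big(\xi+(n+A)\omega\big)=\frac{i^n}{n!}\prod_{j=1}^n\big(\xi_1+(j+A)\omega_1\big)\,\widehat f(\xi).$$
The multiplier has modulus at least 1 for $\xi_1\ge0$, and at most $e^{C\rho^2+\rho|\xi|}$ everywhere. Define $Sf$ by restricting this expression to $|\xi|\le A\rho$. For large $A$, (3.1) and (3.2) give $\|Sf\|_2\ge\frac12$ and $\|Sf-v^\circ\|_2\le\frac1{12}$. For small $c_1$, (5.3) gives $\operatorname{dist}(v,V)\le\frac1{12}$. Hence
$$\operatorname{dist}(Sf,V)\le\tfrac14\le\tfrac12\|Sf\|_2,$$
and the range of the injective linear map $S$ is the required subspace. ∎

## 6 Conclusions

For additive noise and convolution drift, we found the exact order of the number of basis functions needed to approximate the densities in each class $\mathcal M_p$. It always exceeds the number promised by (AD). The excess is a factor $\log|\log\epsilon|$ for kernels with Gaussian decay, and at least a power of $|\log\epsilon|$ for $p<2$. An explicit basis attains the optimal order under assumptions on the data alone.

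The lower bounds concern densities approximated from a space fixed in advance. They do not contradict the theorems of [3] that assume (AD). Nor do they apply to the computation of a single expectation, or to a basis chosen with knowledge of both $Q$ and $\mu_0$. We have not analysed the MLMC variance in the new basis, so we claim no upper bound on its total sampling cost. For bounded measurable kernels, Theorems 1 and 2 leave a gap of $(\log|\log\epsilon|)^{d/2}$.

## References

1. I. Bejenaru, T. Tao: Sharp well-posedness and ill-posedness results for a quadratic non-linear Schrödinger equation. J. Funct. Anal. 233 (2006).
2. D. Belomestny, J. Schoenmakers: Projected particle methods for solving McKean–Vlasov stochastic differential equations. SIAM J. Numer. Anal. 56 (2018). arXiv:1708.08087.
3. D. Belomestny, Ł. Szpruch, S. Tan: Iterative multilevel density estimation for McKean–Vlasov SDEs via projections. arXiv:1909.11717 (2019).
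4. A. Cohen, R. DeVore: Kolmogorov widths under holomorphic mappings. IMA J. Numer. Anal. 36 (2016). arXiv:1502.06795.
5. C. Greif, K. Urban: Decay of the Kolmogorov $N$-width for wave problems. Appl. Math. Lett. 96 (2019).
6. Z. Grujić, I. Kukavica: Space analyticity for the Navier–Stokes and related equations with initial data in $L^p$. J. Funct. Anal. 152 (1998).
7. B. Guo, I. Babuška: The $h$-$p$ version of the finite element method. Comput. Mech. 1 (1986).
8. H. Hu, H. Yu: Scaling optimized Hermite approximation methods. arXiv:2412.08044 (2024).
9. D. Lacker: On a strong form of propagation of chaos for McKean–Vlasov equations. Electron. Commun. Probab. 23 (2018).
10. M. Langenbruch: Hermite functions and weighted spaces of generalized functions. Manuscripta Math. 119 (2006).
11. Y. Li, G. Zhang: Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581 (2026).
12. D. Li, Ya. G. Sinai: Blow ups of complex solutions of the 3D Navier–Stokes system and renormalization group method. J. Eur. Math. Soc. 10 (2008).
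13. T. Ransford: Potential Theory in the Complex Plane. Cambridge University Press (1995).
14. M. Sugihara: Near optimality of the sinc approximation. Math. Comp. 72 (2003).
15. A.-S. Sznitman: Topics in propagation of chaos. Lecture Notes in Math. 1464, Springer (1991).
16. Ł. Szpruch, S. Tan, A. Tse: Iterative multilevel particle approximation for McKean–Vlasov SDEs. Ann. Appl. Probab. 29 (2019). arXiv:1706.00907.
17. H. Wang, L. Zhang: Convergence analysis of Hermite approximations for analytic functions. arXiv:2312.07940 (2023).
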